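# Minimax Limits of Variable Selection from One Reference Pair in Additive Fréchet Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how weak a covariate effect can be and still be selected when a manifold-valued response $Y$ is replaced by the scalar $d^2(Y,y)-d^2(Y,y_0)$, as proposed by Yang, Bhattacharjee, Xue and Li (2025). We consider bounded responses and additive models with $p$ independent covariates, boundedly many of them active. The point $y_0$ is the known Fréchet mean, and $y$ is chosen independently of the $n$ observations. On every closed real-analytic manifold of dimension at least two, for almost every $y_0$ and every sufficiently small fixed error probability, the minimax signal strength has exact order $1/\log(n/\log p)$. It is $O(\sqrt{\log p/n})$ if $Y$ is kept. The lower bound covers every randomized choice of $y$ and every selection procedure. When the response space contains no cut pairs, polynomially small signals can be selected. For Euclidean balls, hyperbolic balls and spheres of dimension $q\ge3$, we determine the order of the minimax error exponent. There, $q-1$ reference points give the same order as two, while $q$ points give the parametric rate.

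## 1 Introduction

Directions, shapes, rotations and covariance matrices are increasingly used as responses in regression. Such random objects can be compared through a metric $d$ but cannot in general be added. Fréchet regression (Petersen and Müller, 2019) therefore works with conditional expectations of squared distances. Tucker, Wu and Müller (2023) developed variable selection for its global linear version.

Yang, Bhattacharjee, Xue and Li (2025), hereafter YBXL, treat nonlinear effects through the transformed response
$$U(y)=d^2(Y,y)-d^2(Y,y_0),$$
where $y_0$ is, for example, the Fréchet mean. They model $\mathbb E[U(y)\mid X]$ additively and run a penalized kernel regression at a single $y$. Using one $y$ is justified by *sparsity invariance*. They prove this property for generic $y$ under an additive model in a Hilbert space (their Theorem 1) and assume a version of it otherwise (their Assumption 2). The method is proposed for all metric-space-valued responses.

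Their consistency theorem requires a strong signal at the particular $y$ being used. The analyst does not know which $y$ has this property, so the natural improvement is to require a signal of size $\delta$ only at *some* $y$. We determine how small $\delta$ can then be, in the model of Section 2. Write $m=n/\log p$.

- On closed analytic manifolds of dimension at least two, for almost every $y_0$ and small error probability, the answer is $\delta\asymp1/\log m$ (Theorem 2). Thus $n$ must be exponential in $1/\delta$ for every procedure based on $U(y)$, even under the invariance assumption of YBXL.
- When $y$ is drawn from a density at a tunable scale, the cut locus separates polynomial rates from logarithmic ones (Theorem 3).
- In dimension at least three, the minimax error probability is, up to constant factors, $m^{-\Theta(1)}$ on a Euclidean ball, $m^{-\Theta(1/\log(1/\delta))}$ on a hyperbolic ball, and $m^{-\Theta(\delta)}$ on a sphere, for small $\delta$ and $m\ge\delta^{-8}$ (Theorem 4).

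Distances to reference points also underlie distance profiles (Dubey, Chen and Müller, 2024). Song and Zhang (2026) give examples of effects that a fixed set of anchors misses, and Liu, Zhou and Xu (2026) integrate over all reference points. In Hilbert spaces, one random projection distinguishes two laws under moment conditions (Cuesta-Albertos, Fraiman and Ransford, 2007).

The closest quantitative result is due to Cholaquidis (2026). He obtains the rate $1/\log n$ for estimating a Euclidean law in Wasserstein distance from projections with an angular gap. The polynomial step in our upper bound uses the same combination of moments and a Remez inequality. Our lower bounds use the principle that oscillations in unobserved directions are exponentially hard to see (Quinto, 1993; Koch, Rüland and Salo, 2021). The construction for Theorem 4 is related to the moment matching of Diakonikolas, Kane and Stewart (2017).

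These results do not settle the present problem, because a hidden perturbation counts only if it changes expected squared distances. In Euclidean space such a change is always visible at a polynomial rate. We show that the cut locus turns hidden oscillations into a signal, and that on a closed analytic manifold, for almost every $y_0$, no choice of $y$ avoids this.

Section 2 sets up the model, Section 3 defines the designs and a selector, Section 4 states the results, and Section 5 concludes. All proofs are in the supplement that follows.

## 2 Preliminaries

**Notations and Setup.** Let $M$ be a complete, connected, real-analytic Riemannian manifold of dimension $q\ge2$, with geodesic distance $d$. The response space $\Omega$ is the closed ball of radius $\rho$ about a known point $y_0$. Let $B$ be the closed ball of radius $\rho$ in $T_{y_0}M$. For a signed measure $\mu$, let $\|\mu\|$ be its total variation norm, let $T_*\mu$ be its image under a map $T$, and put
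$$F_\mu(y)=\int d^2(z,y)\,\mu(dz).$$

Let $\Gamma(z,y)=\{v\in T_zM:\exp_zv=y,\ |v|=d(z,y)\}$ be the set of minimizing vectors, and let $\mathrm{Cut}(z)$ be the cut locus of $z$. We call $(z,y)$ a *cut pair* if $y\in\mathrm{Cut}(z)$. We use three standard facts (see Sakai, 1996; the second is due to Bishop, 1977).

- **(G1)** The cut relation is closed and symmetric, cut loci have volume zero, and the cut time is continuous on the unit tangent bundle. Away from cut pairs, $d^2$ is jointly analytic and $\nabla_zd^2(z,y)=-2\log_zy$.
- **(G2)** The points $y$ for which $\Gamma(z,y)$ has at least two elements are dense in $\mathrm{Cut}(z)$.
- **(G3)** $d^2(\exp_zx,y)=d^2(z,y)-2H_{z,y}(x)+o(|x|)$, where $H_{z,y}(x)=\max_{v\in\Gamma(z,y)}\langle v,x\rangle$.

**The Additive Model.** We use independent covariates, so that collinearity plays no role.

**Assumption 1** (Covariates). $X_1,\dots,X_p$, with $p\ge2$, are i.i.d. with a fixed known law. A measurable kernel $\kappa$ with separable RKHS $\mathcal H$ satisfies $\kappa(x,x)\le1$. The features $K_j=\kappa(\cdot,X_j)$ have mean zero and covariance operator $\Sigma\ne0$.

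An example is the linear kernel with covariates uniform on $[-1,1]$. Fix $s_0\ge1$, and let $\mathcal P(\delta)$ be the class of laws satisfying Assumption 1 and the following.

**Assumption 2** (Additivity and Signal Strength).

1. $Y\in\Omega$, and $y_0$ minimizes $\mathbb E\,d^2(Y,y)$ over $\Omega$.
2. There is a set $S$ with $|S|\le s_0$ such that $Y$ is independent of $X$ given $X_S$. For every $y\in\Omega$,
$$\mathbb E[U(y)\mid X]=\mathbb EU(y)+\sum_{j\in S}f_j^y(X_j),\qquad f_j^y\in\mathcal H.$$
3. $\sup_{y\in\Omega}\|\Sigma f_j^y\|\ge\delta$ for every $j\in S$.

The norm $\|\Sigma f\|$ is the one in Theorem 4 of YBXL. Note that $\Sigma f_j^y=\mathbb E[K_jU(y)]$, and that $X_j$ is independent of $Y$ for $j\notin S$.

Throughout, $m=n/\log p\ge2$ and $0<\delta\le1/2$. Positive constants $c,C$ may change from line to line and never depend on $n$, $p$ or $\delta$.

## 3 Methodology

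### 3.1 Reference Designs and Minimax Risk

A *design* $\pi$ is a law on $\Omega$, which may depend on $y_0,n,p,\delta$. One point $y\sim\pi$ is drawn independently of an i.i.d. sample of size $n$. A *selector* $\hat S$ is any function of $y$, the sampled covariates and the transformed responses $U_1(y),\dots,U_n(y)$. Define
$$R_\pi(\delta)=\inf_{\hat S}\sup_{P\in\mathcal P(\delta)}\mathbb P(\hat S\ne S),\qquad R(\delta)=\inf_\pi R_\pi(\delta),\qquad \delta^*(\alpha)=\inf\{\delta:R(\delta)\le\alpha\}.$$
The Elastic Net and SCAD procedures of YBXL, with any tuning based on these data, are selectors.

Fix a random vector $V$ with a bounded density on $B$. For $0<t\le1$, the *ball design* $\pi_t$ is the law of $\exp_{y_0}(tV)$.

We write $R^{(k)}(\delta)$ for the analogue of $R(\delta)$ in which the design draws $y_1,\dots,y_k$ jointly and all distances $d(Y_i,y_0),\dots,d(Y_i,y_k)$ are observed.

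### 3.2 Selection by Powers of the Transformed Response

Let $N=N(\delta)\ge1$ be the least integer such that each function
$$w\mapsto d^2(\exp_{y_0}w,y)-d^2(\exp_{y_0}w,y_0),\qquad y\in\Omega,\tag{1}$$
is within $\delta/2$ on $B$ of a polynomial of degree at most $N$.

**Algorithm 1.** Set $t=1/m$, draw $y\sim\pi_t$, and put $\tau_i=-U_i(y)/(4\rho^2t)$. Select $j$ if
$$\max_{1\le l\le N}\Big\|\frac1n\sum_{i=1}^n\kappa(\cdot,X_{ij})\,\tau_i^l\Big\|>m^{-1/4}.$$

Because $y_0$ is a Fréchet mean, $\tau_i$ is close to a random linear projection of $\log_{y_0}Y_i$. This needs no condition on the mass near the cut locus; compare Le and Barden (2014).

## 4 Theoretical Properties

Subsection 4.1 gives an upper bound, Subsections 4.2–4.4 give matching lower bounds, and Subsection 4.5 concerns the regression function.

### 4.1 A General Upper Bound

**Theorem 1** (Selection Error). *Algorithm 1 satisfies*
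$$\sup_{P\in\mathcal P(\delta)}\mathbb P(\hat S\ne S)\le C\,(m\delta^4)^{-1/(4N(\delta))}.$$
*Always $N(\delta)\le C/\delta$. If $\Omega$ contains no cut pair, then $N(\delta)\le C\log(1/\delta)$. If $M=\mathbb R^q$, then $N(\delta)=1$.*

### 4.2 The Minimax Rate on Closed Manifolds

**Theorem 2** (Logarithmic Rate). *Let $M$ be closed and $\rho\ge\operatorname{diam}M$. For almost every $y_0$ there is $\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0)$ and all sufficiently large $m$,*
$$\frac{c}{\log m}\le\delta^*(\alpha)\le\frac{C_\alpha}{\log m}.$$
*This holds for every $y_0$ if $M$ is homogeneous or is not homeomorphic to a sphere.*

The last sentence covers round spheres, flat tori, rotation groups, Grassmannians and planar shape spaces of dimension at least two.

### 4.3 The Role of the Cut Locus

**Theorem 3** (Dichotomy for Ball Designs).

*(a) Suppose $\Omega$ contains no cut pair. For each $\alpha>0$ there is $b>0$ such that $R_{\pi_{1/m}}(m^{-b})\le\alpha$ for all large $m$.*

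*(b) Suppose the open ball of radius $\rho$ about $y_0$ contains a cut pair. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $m$,*
$$\inf_{0<t\le1}R_{\pi_t}(c_\epsilon/\log m)\ge1-1/p-\epsilon.$$

Part (a) applies, for every $\rho$, to positive definite matrices with the affine-invariant metric. In part (b), the difficult models have one active covariate, so no selector does appreciably better than guessing it. On the unit sphere the transition occurs at $\rho=\pi/2$.

**Remark 1.** Assumption 2 of YBXL requires that the smallest set $A_y$ making $d(Y,y)$ independent of $X$ given $X_{A_y}$ be the same for all $y$. The lower bounds in Theorems 2 and 3(b) remain valid under this assumption. They do not contradict the consistency theorem of YBXL, whose signal condition concerns the chosen $y$. They show that invariance cannot substitute for that condition.

### 4.4 Error Exponents and the Number of Reference Points

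Consider the following three response spaces.

| $\Omega$ | $\ell(\delta)$ |
|---|---|
| A ball in $\mathbb R^q$ | $1$ |
| A ball in hyperbolic space $\mathbb H^q$ | $\log(1/\delta)$ |
| The whole unit sphere $\mathbb S^q$ | $1/\delta$ |

**Theorem 4** (Three Regimes). *In these spaces let $q\ge3$ and $1\le k\le q-2$. For all sufficiently small $\delta$ and all $m\ge\delta^{-8}$,*
$$c\,m^{-C/\ell(\delta)}\le R^{(k)}(\delta)\le R(\delta)\le C\,m^{-c/\ell(\delta)}.$$

In particular, on a hyperbolic ball the exponent $b$ of Theorem 3(a) must tend to zero with $\alpha$. The next result shows that the restriction $k\le q-2$ is sharp in the two curved spaces.

**Theorem 5** (Parametric Rate). *For each $\alpha>0$ there is $C_\alpha$ such that error at most $\alpha$ is attainable over $\mathcal P(C_\alpha m^{-1/2})$ in either of the following cases:*

*(a) $Y$ is observed, and $M$ is arbitrary;*

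*(b) $\Omega$ is one of the three spaces above, $q\ge2$, and $k=q-1$.*

### 4.5 Effect on the Regression Function

A covariate can be active in the additive model without affecting the conditional Fréchet mean. The logarithmic barrier is not confined to such covariates.

**Proposition 6** (Missed Mean Effects). *Let $\Omega=\mathbb S^q$ and $p\ge3$, with covariates uniform on $\{-1,1\}$ and the linear kernel. For each $\epsilon>0$ there is $c>0$ such that, for all large $m$, there are additive models $P_2,\dots,P_p$ with Fréchet mean $y_0$ and active sets $\{1,j\}$ satisfying the following.*

1. *Each conditional Fréchet function has a unique minimizer $m_\oplus(x)$ and exceeds its minimum by at least $c\,d^2(y,m_\oplus(x))$ at every $y$.*
2. *Under $P_j$, when $x_1=1$, changing $x_j$ moves $m_\oplus(x)$ by at least $c/\log m$.*
3. *Under every ball design, every selector has average error at least $1-1/(p-1)-\epsilon$.*

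## 5 Conclusion

The cost of reducing a random object to one squared-distance contrast depends on the geometry. In the model studied here, the required sample size is polynomial in $1/\delta$ when there are no cut pairs. It is exponential in $1/\delta$ on closed analytic manifolds of dimension at least two, for almost every position of the mean. No change of penalty removes this cost, but on spheres a fixed number of additional reference points does.

The curved-space lower bounds do not apply to the flat Wasserstein and Cholesky examples in the simulations of YBXL. We have also not treated reference points chosen from the sample, which require access to more than the transformed response.

## Supplementary Material

We write $\exp$ and $\log$ for the Riemannian maps at $y_0$ when the argument is a vector or a point.

### S1 Proof of Theorem 1

We use three classical inequalities.

- Independent centered Hilbert-space variables of norm at most $b$ satisfy $\mathbb P(\|n^{-1}\sum\xi_i\|\ge r)\le2e^{-nr^2/(2b^2)}$ (Pinelis, 1994).
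- A real polynomial $P$ of degree at most $N$ satisfies $\sup_B|P|\le(4q|B|/|E|)^N\sup_E|P|$ for measurable $E\subset B$ (Brudnyi and Ganzburg, 1973).
- The absolute coefficients of $P$ sum to at most $C^N\sup_B|P|$. This follows from the Chebyshev expansion on a cube inside $B$.

*Approximation.* The functions (1) are uniformly Lipschitz on $B$, so Jackson's theorem gives $N\le C/\delta$. Without cut pairs, (G1) and compactness give uniformly bounded holomorphic extensions to a fixed complex neighborhood of $B$. Polynomial approximation then converges at a uniform geometric rate (Siciak, 1962). In $\mathbb R^q$ the functions are affine.

*Linearization.* Choose $W\in\Gamma(y_0,Y)$ measurably. For $u,w\in B$, let $\mathcal E(u,w)$ be the integral of the squared speed of $r\mapsto\exp((1-r)u+rw)$ over $[0,1]$. This smooth function bounds $d^2(\exp u,\exp w)$ from above. Also $\mathcal E(0,w)=|w|^2$, and the first variation formula gives $\nabla_u\mathcal E(0,w)=-2w$. Hence
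$$U(\exp u)\le-2\langle u,W\rangle+C|u|^2.$$
Since $\mathbb EU(\exp u)\ge0$, letting $u\to0$ gives $\mathbb EW=0$. The gap in the display is therefore nonnegative with mean at most $C|u|^2$, and
$$\mathbb E\,|U(\exp u)+2\langle u,W\rangle|\le2C|u|^2.$$
Both $\tau$ and $\langle V,W\rangle/(2\rho^2)$ lie in $[-1,1]$. Conditionally on $V$, for $l\le N$,
$$\big\|\mathbb E[K_j\tau^l]-\mathbb E[K_j(\langle V,W\rangle/2\rho^2)^l]\big\|\le CN/m.\tag{2}$$

*Selection.* We may assume that $m$ is large and $N\le\log m$, since otherwise the claimed bound is trivial. All $pN$ empirical moments are within $m^{-1/4}$ of their conditional means, except with probability $2Np^{1-\sqrt m/8}\le Cm^{-1/4}$. For $j\notin S$ these means vanish, so no inactive variable is selected on this event.

Let $j\in S$. There is a polynomial $Q$ of degree at most $N$ with $\sup_B|Q|\le C$ and $\|\mathbb E[K_jQ(W)]\|\ge\delta/2$. By the coefficient bound, some monomial $w^a$ of degree $l\in[1,N]$ and some unit $g\in\mathcal H$ satisfy $|\mathbb E[g(X_j)W^a]|\ge\delta C^{-N}$. The polynomial
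$$P(v)=\mathbb E[g(X_j)(\langle v,W\rangle/2\rho^2)^l]$$
thus has a coefficient of size at least $\delta C^{-N}$. The coefficient bound now gives $\sup_B|P|\ge\delta C^{-N}$, and the Brudnyi–Ganzburg inequality gives
$$\mathbb P(|P(V)|\le3m^{-1/4})\le C(m^{-1/4}/\delta)^{1/N}.$$
Outside this event, (2) gives $\|\mathbb E[K_j\tau^l]\|>2m^{-1/4}$, so $j$ is selected. A union bound over $S$ completes the proof. ∎

Taking $\delta=A/\log m$ with $A$ large proves the upper bound in Theorem 2. Taking $\delta=m^{-b}$ with $b$ small proves Theorem 3(a). If $m\ge\delta^{-8}$, then $m\delta^4\ge\sqrt m$, which proves the upper bound in Theorem 4. Also $R^{(k)}\le R$, because $U(y_1)$ is a function of the observed distances.

### S2 From Signed Measures to Additive Models

Let $\mathrm D_z$ denote the unit mass at $z$.

**Lemma S1.** *Let $\mathcal C\subset\Omega\setminus\mathrm{Cut}(y_0)$ be compact. There is $c_0>0$ with the following property. Let $\mu$ be a signed measure on $\mathcal C$ with total mass zero, $\|\mu\|\le1$, and*
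$$\Delta(\mu):=\sup_{y\in\Omega}|F_\mu(y)-F_\mu(y_0)|>0.$$
*Then there are laws $P_1,\dots,P_p\in\mathcal P(c_0\Delta(\mu))$, where $P_j$ has active set $\{j\}$. Whenever a measurable map $T$ satisfies $\|T_*\mu\|\le\epsilon^2/m$ with $\epsilon\le1$, every selector using only the covariates and $T(Y_1),\dots,T(Y_n)$ has average error at least $1-1/p-\epsilon$ over these laws.*

*Proof.* Put $\bar\mu=|\mu|/\|\mu\|$ and $a=\int\log z\,d\bar\mu$. For minimizing $u\in B$ and all sufficiently small $w$,
$$F_{\bar\mu}(\exp u)-F_{\bar\mu}(y_0)\ge-2\langle a,u\rangle-C|u|^2,$$
$$d^2(\exp w,\exp u)-|w|^2\ge-2\langle w,u\rangle+|u|^2/2.$$
For $|u|$ below a small $r_0$, both follow from Taylor's theorem. For $|u|\ge r_0$, the first follows from boundedness, and the second follows from the triangle inequality when $|w|\le r_0/8$.

Take a small $\beta>0$, independent of $\mu$, and put $w=-\beta a/(1-\beta)$. Then
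$$Q=(1-\beta)\mathrm D_{\exp w}+\beta\bar\mu$$
satisfies $F_Q(y)-F_Q(y_0)\ge d^2(y,y_0)/4$ on $\Omega$.

Fix a unit $\phi\in\mathcal H$ with $\Sigma\phi\ne0$. Then $|\phi|\le1$ and $\mathbb E\phi(X_j)=0$. Under $P_j$, let $Y$ given $X=x$ have law $Q+\beta\phi(x_j)\mu$. This is a probability measure, the marginal law of $Y$ is $Q$, and
$$f_j^y=\beta\{F_\mu(y)-F_\mu(y_0)\}\phi.$$
So Assumption 2 holds with $c_0=\beta\|\Sigma\phi\|$.

Let $g=\beta\,dT_*\mu/dT_*Q$. Then $|g|\le1$, so $\int g^2\,dT_*Q\le\|T_*\mu\|$. Let $P_0$ be the law under which $Y\sim Q$ is independent of $X$. The likelihood ratio of the observed data under $P_j$ is
$$Z_j=\prod_{i=1}^n\{1+\phi(X_{ij})g(T(Y_i))\}.$$
It has mean one, and $\mathbb E_0Z_j^2\le e^{n\epsilon^2/m}=p^{\epsilon^2}\le1+\epsilon^2p$. The average probability of success is at most
$$\frac1p\,\mathbb E_0\max_jZ_j\le\frac1p\Big\{1+\Big(\sum_j\operatorname{Var}_0Z_j\Big)^{1/2}\Big\}\le\frac1p+\epsilon.\qquad∎$$

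### S3 Wave Packets at a Cut Pair

For $\vartheta=(h,v)$, with $0\le h\le\rho$ and $v$ a unit vector at $y_0$, put $y_\vartheta=\exp(hv)$ and
$$T_\vartheta(z)=\{d^2(z,y_\vartheta)-d^2(z,y_0)\}/h.$$
For $h=0$ and $z\notin\mathrm{Cut}(y_0)$, use the limit $-2\langle v,\log z\rangle$. Where $z\notin\mathrm{Cut}(y_0)\cup\mathrm{Cut}(y_\vartheta)$, this function is jointly analytic in $(\vartheta,z)$, and
$$\nabla T_\vartheta(z)=\begin{cases}-2(\log_zy_\vartheta-\log_zy_0)/h,&h>0,\\-2\,(D\log_z)_{y_0}v,&h=0.\end{cases}\tag{3}$$
The linear map $(D\log_z)_{y_0}$ is invertible.

**Lemma S2.** *Let $g\in T_zM$, possibly zero. If $v-v'\notin\mathbb Rg$ for some $v,v'\in\Gamma(z,y)$, then the support of the Fourier transform of $H=H_{z,y}$ is not contained in $\mathbb Rg$.*

*Proof.* Suppose it is, and let $b\perp g$. A tempered distribution has finite order, so $\langle\omega,b\rangle^k\hat H=0$ for some $k$. Thus $\partial_b^kH=0$. Since $H$ is continuous, $r\mapsto H(rb)$ is a polynomial. It equals $rH(b)$ for $r>0$, so $H(-b)=-H(b)$. Hence $\langle v,b\rangle$ is constant on $\Gamma(z,y)$ for every $b\perp g$, a contradiction. ∎

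**Lemma S3.** *Let $z_0\notin\mathrm{Cut}(y_0)$ with $d(z_0,y_0)<\rho$, let $y^*\in\Omega$, and let $\xi\in\operatorname{supp}\hat H_{z_0,y^*}$. Let $\Theta'$ be a nonempty compact set of parameters for which $z_0\notin\mathrm{Cut}(y_\vartheta)$ and the vectors $\xi,\nabla T_\vartheta(z_0)$ are linearly independent. Then for all large $L$ there is a signed measure $\mu_L$ of total mass zero with*
$$\|\mu_L\|\le1,\qquad\Delta(\mu_L)\ge c/L,\qquad\sup_{\vartheta\in\Theta'}\|T_{\vartheta*}\mu_L\|\le e^{-cL}.$$
*These measures have densities bounded by $CL^q$ and are supported in a fixed compact subset of $\Omega\setminus\mathrm{Cut}(y_0)$.*

*Proof.* Use normal coordinates $x$ on a small ball $\{|x|\le a\}$ about $z_0$, contained in $\Omega\setminus\mathrm{Cut}(y_0)$. Choose a closed ball $\Xi$ about $\xi$ such that $\omega$ and $\nabla T_\vartheta(z_0)$ are linearly independent for all $(\vartheta,\omega)\in\Theta'\times\Xi$.

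By the choice of $\xi$, there is a smooth complex function $\chi$ supported in $\Xi$ such that
$$\psi(x)=\operatorname{Re}\int\chi(\omega)e^{i\langle\omega,x\rangle}d\omega$$
satisfies $\int H_{z_0,y^*}\psi\ne0$ and $\int|\psi|=1/2$. As $0\notin\Xi$, all moments of the Schwartz function $\psi$ vanish. Set
$$\tilde\mu_L(dx)=L^q\psi(Lx)\,e^{-L|x|^2}\,1_{\{|x|\le a\}}\,dx.$$

*The packet is hidden.* We claim that, uniformly on $\Theta'\times\Xi$,
$$\big\|T_{\vartheta*}\big(e^{L(i\langle\omega,x\rangle-|x|^2)}1_{\{|x|\le a\}}dx\big)\big\|\le Ce^{-cL}.\tag{4}$$
By compactness it suffices to prove this near one pair $(\vartheta,\omega)$. Take as new coordinates $s=\langle\omega,x\rangle$ and $u\in\mathbb R^{q-1}$, where $u_1=T_\vartheta(x)-T_\vartheta(0)$ and the other $u_i$ are fixed linear forms completing a coordinate system at $0$. The inverse map $x=\Phi(s,u)$ is analytic, jointly with the parameters, and $\Phi(0,0)=0$.

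Put $\varphi=\sum_i\Phi_i^2$. For small $r$, both $\varphi$ and the Jacobian $\mathcal J$ are bounded and holomorphic in $s$ on $|s|\le2r$, $|u|\le r$, and $|\partial_s\varphi|\le1/2$ there. At real points, $\varphi\ge c(s^2+|u|^2)$.

Outside the image of the real box $|s|,|u|\le r$, the Gaussian factor is at most $e^{-cL}$. Inside it, $T_\vartheta$ depends only on $u$, so it suffices to bound
$$I(u)=\int_{-r}^re^{L(is-\varphi(s,u))}\mathcal J(s,u)\,ds.$$
Replace $[-r,r]$ by the other three sides of the rectangle of height $r$ above it. On the rectangle,
$$\operatorname{Re}\{is-\varphi(s,u)\}\le-\tfrac12\operatorname{Im}s-\varphi(\operatorname{Re}s,u).$$
On the three sides this is at most $-\min(r/2,cr^2)$, which proves (4).

Integrating (4) against $\chi$ gives $\|T_{\vartheta*}\tilde\mu_L\|\le CL^qe^{-cL}$. In particular, the total mass of $\tilde\mu_L$ obeys this bound. Let $\varsigma$ be the uniform law on the coordinate ball, and put $\mu_L=\tilde\mu_L-\tilde\mu_L(M)\varsigma$. All assertions except the bound on $\Delta(\mu_L)$ follow.

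*The packet carries a signal.* Fix $y\in\Omega$. Subtract the constant $d^2(z_0,y)$ from the integrand of $F_{\mu_L}(y)$ and rescale $x$ by $L$. The function $d^2(\cdot,y)$ is Lipschitz on $\Omega$, so (G3) and dominated convergence give
$$L\,F_{\mu_L}(y)\longrightarrow-2\int H_{z_0,y}\,\psi.\tag{5}$$
The limit is nonzero at $y^*$. It is zero at $y_0$, because $H_{z_0,y_0}$ is linear. ∎

### S4 Proof of Theorem 2

Let $M$ be closed, and define
$$\mathcal N_z=\operatorname{span}\{v-v':v,v'\in\Gamma(z,y),\ y\in M\}.$$
By (G2), $\mathcal N_z\ne0$. Let $\Theta$ be the compact set of parameters with $d(y_0,y_\vartheta)=h$. Call $\vartheta\in\Theta$ *aligned* if
$$\mathcal N_z\subset\mathbb R\,\nabla T_\vartheta(z)\quad\text{for all }z\notin\mathrm{Cut}(y_0)\cup\mathrm{Cut}(y_\vartheta).$$
Lemmas S2 and S3 apply to every parameter that is not aligned, so the main task is to exclude alignment.

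**Lemma S4.** *The set $Z$ of base points $y_0$ that admit an aligned parameter has volume zero. It is empty unless $M$ is homeomorphic to a sphere.*

*Proof. Step 1: topology.* Suppose $Z\ne\emptyset$. Then some $\mathcal N_z$ is a line. Let $\sigma$ be the reflection in $\mathcal N_z^\perp$, and let $\mathcal D=\bigcup_y\Gamma(z,y)$. By continuity of the cut time, $\mathcal D$ is radially homeomorphic to a closed ball.

Distinct $v,v'\in\mathcal D$ with the same image under $\exp_z$ lie in $\partial\mathcal D$, have equal length, and differ by an element of $\mathcal N_z$. Hence $v'=\sigma v$.

Conversely, let $v\in\partial\mathcal D$. By (G2) and compactness, there is $v'$ with $v',\sigma v'\in\partial\mathcal D$ and $\exp_zv'=\exp_z\sigma v'=\exp_zv$. Thus $v\in\{v',\sigma v'\}$. So $\partial\mathcal D$ is invariant under $\sigma$, and $\exp_z$ identifies exactly the pairs $v,\sigma v$ in $\partial\mathcal D$. A ball with its boundary hemispheres glued by reflection is a sphere. In particular, $M$ is simply connected.

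*Step 2: a geodesic vector field.* Suppose now that $Z$ is not null. Fix one base point and an aligned parameter for it. Off the two corresponding cut loci, $\mathsf n=\nabla T/|\nabla T|$ is an analytic unit field spanning $\mathcal N_z$. Some component $O$ of this open set meets $Z$ in a non-null set.

Take any $y_0\in Z\cap O$, with aligned parameter $\vartheta=(h,v)$, and let $\gamma(r)=\exp_{y_0}(rv)$. For small $r>0$, the point $\gamma(r)$ lies outside $\mathrm{Cut}(y_0)\cup\mathrm{Cut}(y_\vartheta)$, and
$$T_\vartheta(\gamma(r))=h-2r,\qquad\nabla T_\vartheta(\gamma(r))=-2\dot\gamma(r).$$
Alignment gives $\dot\gamma=\pm\mathsf n$, so $\nabla_{\mathsf n}\mathsf n=0$ at $y_0$. An analytic tensor field that vanishes on a non-null subset of $O$ vanishes on $O$. Hence $\nabla_{\mathsf n}\mathsf n=0$ on $O$.

The one-form dual to $\mathsf n$ is therefore closed. Indeed, its exterior derivative vanishes on pairs of vectors in $\mathsf n^\perp$, because $\mathsf n$ is proportional to a gradient. Its contraction with $\mathsf n$ is dual to $\nabla_{\mathsf n}\mathsf n=0$.

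*Step 3: the field is parallel.* Near $y_0\in Z\cap O$ we can now write $\pm\mathsf n=\nabla b$, with $b$ analytic and $b(\gamma(r))=r$. Near $\gamma(r)$, for small $r>0$, alignment makes $T_\vartheta$ a function of $b$. Hence $T_\vartheta=h-2b$ there.

If $h=0$, analytic continuation gives $b=\langle v,\log_{y_0}\cdot\rangle$ near $y_0$.

If $h>0$, put $D_0=d^2(\cdot,y_0)$ and $D_1=d^2(\cdot,y_\vartheta)$. Then $D_1=D_0+h^2-2hb$ near $\gamma(r)$. Substituting this into $|\nabla D_i|^2=4D_i$ and using $|\nabla b|=1$ gives
$$\langle\nabla D_0,\nabla b\rangle=2b.$$
By analyticity this identity holds near $y_0$. In normal coordinates it reads $\sum_ix_i\partial_ib=b$, so $b$ is linear.

In both cases the Hessian of $b$ vanishes at $y_0$. Thus $\nabla\mathsf n=0$ on $Z\cap O$, and hence on $O$.

For an analytic connection, the local and restricted holonomy groups coincide (Kobayashi and Nomizu, 1963, Chapter II, §10). Since $M$ is simply connected, it therefore carries a global parallel unit field. This field is the gradient of a function without critical points, which is impossible on a closed manifold. ∎

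The set $Z$ is invariant under isometries, so it is also empty when $M$ is homogeneous.

*Proof of the lower bound.* Let $y_0\notin Z$ and $\vartheta\in\Theta$. There is $z_0$ outside both cut loci with $\mathcal N_{z_0}\not\subset\mathbb Rg$, where $g=\nabla T_\vartheta(z_0)$. By (3), $g\ne0$. Lemma S2 supplies $y^*$ and $\xi\in\operatorname{supp}\hat H_{z_0,y^*}\setminus\mathbb Rg$. Lemma S3 then applies on a compact neighborhood of $\vartheta$.

Finitely many such neighborhoods, say $J$, cover $\Theta$. Their images under $\vartheta\mapsto y_\vartheta$ cover $M$, so any design gives probability at least $1/J$ to one image.

Use the corresponding packets with $L=\lceil C\log m\rceil$, where $C$ is large enough that $e^{-cL}\le1/(16m)$. Since $U(y_\vartheta)=hT_\vartheta(Y)$, Lemma S1 with $\epsilon=1/4$ gives average error at least $1/4$, conditionally on each $y$ in that image. Therefore $R(c/\log m)\ge\alpha_0:=1/(4J)$. ∎

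### S5 Proofs of Theorem 3(b) and Remark 1

By (G1) and (G2), we can perturb the given cut pair to a pair $(z_0,y^*)$ in the open ball such that $z_0\notin\mathrm{Cut}(y_0)$ and $\Gamma(z_0,y^*)$ has at least two elements. Lemma S2 with $g=0$ gives a nonzero $\xi\in\operatorname{supp}\hat H_{z_0,y^*}$.

Let $\Theta_0$ be the relatively open set of parameters for which $z_0\notin\mathrm{Cut}(y_\vartheta)$ and $\xi,\nabla T_\vartheta(z_0)$ are linearly independent. For each $t\in[0,1]$, the parameter $\vartheta_t=(t|V|,V/|V|)$ lies in $\Theta_0$ almost surely.

- For $t>0$, the point $\exp(tV)$ has a density, because the critical set of the analytic map $\exp$ is null. By (3), only $\mathrm{Cut}(z_0)$ and a curve are excluded.
- For $t=0$, only two directions are excluded.

Choose continuous functions $\zeta_k\ge0$, compactly supported in $\Theta_0$, that increase to its indicator. By Dini's theorem, $\mathbb E\zeta_k(\vartheta_t)\to1$ uniformly in $t\in[0,1]$. So some compact $\Theta'\subset\Theta_0$ has probability at least $1-\epsilon/2$ for every $t$.

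Apply Lemma S3 with $L=\lceil C_\epsilon\log m\rceil$, and then Lemma S1 with $\epsilon/2$. The average error is at least $1-1/p-\epsilon$. ∎

For Remark 1, replace $\mu_L$ by
$$(1-e^{-L})\mu_L+e^{-L}(\mathrm D_{z_0}-\varsigma)/2.$$
The three displayed bounds of Lemma S3 persist with new constants. Geodesic spheres have volume zero. Hence, for every $y$, the conditional probability of the event $\{d(Y,y)=d(z_0,y)\}$ under $P_j$ is a nonconstant function of $X_j$. Thus $A_y=\{j\}$ for all $y$. ∎

### S6 Proof of the Lower Bound in Theorem 4

Let $\sigma$ now denote the uniform law on $\mathbb S^{q-1}\subset T_{y_0}M$. Put $\zeta=x_1+ix_2$ and $E_0=\{\zeta=0\}$. Assign *frequency* $a-b$ to $\zeta^a\bar\zeta^b$ times a monomial in the other variables. Let $\Pi_E$ be orthogonal projection onto a subspace $E$.

**Lemma S5.** *Let $u$ be a real polynomial of degree at most $\Lambda L$, with $\int|u|\,d\sigma\le1$ and no frequencies of modulus below $L$. If $E=e^AE_0$ with $A$ skew-symmetric, then $\|\Pi_{E*}(u\sigma)\|\le(e\Lambda\|A\|)^L$.*

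*Proof.* For measurable $g$ with $|g|\le1$, put
$$G(t)=\int g(\Pi_{E_0}x)\,u(e^{tA}x)\,d\sigma.$$
It suffices to bound $|G(1)|$.

The vector field $x\mapsto Ax$ is a combination of the rotation of $\zeta$, rotations of $E_0$, and the fields $\zeta\partial_i$, $\bar\zeta\partial_i$, $x_i\partial_\zeta$, $x_i\partial_{\bar\zeta}$ with $i\ge3$. Each changes frequency by at most one. Terms of nonzero frequency integrate to zero against $g(\Pi_{E_0}x)$. Hence $G^{(l)}(0)=0$ for $l<L$.

Also $|G|\le1$ on $\mathbb R$, and $G$ has exponential type at most $\Lambda L\|A\|$. Bernstein's inequality gives $|G^{(L)}|\le(\Lambda L\|A\|)^L$. Taylor's theorem and $L!\ge(L/e)^L$ finish the proof. ∎

Let $\mu_L$ be the image of $u_L\sigma$ under $x\mapsto\exp(r_0x)$, with $u_L$ and $r_0$ as follows. In each case $\mu_L$ has total mass zero and $F_{\mu_L}(y_0)=0$.

*Euclidean ball.* Take $r_0=\rho$, $L=1$ and $u_1=x_1$. At $y^*=\exp(\rho e_1)$ the squared distance is $2\rho^2(1-x_1)$, so $\Delta(\mu_1)\ge c$.

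*Hyperbolic ball.* Take $r_0=\rho$, $u_L=\operatorname{Re}\zeta^L$ and $y^*=\exp(\rho e_1)$. The squared distance is $\operatorname{arccosh}^2(a-bx_1)$, where $a=\cosh^2\rho$ and $b=\sinh^2\rho$. The identity
$$\frac{d}{dt}\operatorname{arccosh}^2t=2\int_0^\infty\frac{ds}{t+\cosh s}$$
gives
$$\operatorname{arccosh}^2(a-bx_1)=\operatorname{arccosh}^2a-\sum_{l\ge1}\beta_lx_1^l,\qquad\beta_l=\frac2l\int_0^\infty\Big(\frac b{a+\cosh s}\Big)^lds\ge c^l.$$
The series converges uniformly for $|x_1|\le1$. Every integral $\int x_1^lu_L\,d\sigma$ is nonnegative, and for $l=L$ it equals $2^{-L}\int|\zeta|^{2L}d\sigma\ge c^L$. Hence $\Delta(\mu_L)\ge c^L$.

*Sphere.* Take $r_0=\pi/2$, so that $\mathbb S^{q-1}$ is mapped isometrically onto the equator. Let $e_\theta=(\cos\theta,\sin\theta,0,\dots,0)$ and
$$\nu(\theta)=\cos(2L\theta)\sum_{|l|<L}(1-|l|/L)e^{il\theta}.$$
Then $\int|\nu|\,d\theta/2\pi\le1$. The Fourier coefficients of $\nu$ are nonnegative, are supported on $L<|l|<3L$, and sum to $L$. Since
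$$d^2(e_\theta,-e_0)=\frac{\pi^2}3+\sum_{l\ne0}\frac2{l^2}e^{il\theta},$$
we obtain $\int d^2(e_\theta,-e_0)\,\nu(\theta)\,d\theta/2\pi\ge2/(9L)$.

Now smooth with the Jackson kernel $\mathcal K(\cos\phi)\propto\{\sin(bL\phi/2)/\sin(\phi/2)\}^{2q}$, where $b$ is an integer and $\int\mathcal K(\langle x,e_0\rangle)\,d\sigma=1$. This is a nonnegative polynomial of degree at most $qbL$, with mean angular displacement at most $C/(bL)$. Put
$$u_L(x)=\int\mathcal K(\langle x,e_\theta\rangle)\,\nu(\theta)\,\frac{d\theta}{2\pi}.$$
Its frequencies are among those of $\nu$. Since $d^2$ is $2\pi$-Lipschitz, a large fixed $b$ gives $\Delta(\mu_L)\ge1/(9L)$.

In all three cases Lemma S5 applies with a fixed $\Lambda\ge1$. For small $\delta$ we can choose $L\ge c\,\ell(\delta)$ with $c_0\Delta(\mu_L)\ge\delta$.

Set $r=(16m)^{-1/L}/(e\Lambda)$ and $D=q(q-1)/2$. The group $SO(q)$ is covered by at most $Cr^{-D}$ sets of the form $\{ge^A:\|A\|\le r\}$. Any $k\le q-2$ reference points lie in $\exp(E)$ for some rotation $E$ of $E_0$. So for any design there is a rotation $g$ such that, with probability at least $cr^D$, all reference points lie in $\exp(E)$ for some $E=ge^AE_0$ with $\|A\|\le r$.

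Rotate $\mu_L$ by $g$. On this event, the law of cosines shows that all observed distances from $\exp(r_0x)$ are functions of $\Pi_Ex$. Lemma S5 bounds the norm of the image of $\mu_L$ by $1/(16m)$. Lemma S1 with $\epsilon=1/4$ yields
$$R^{(k)}(\delta)\ge cr^D/4\ge c\,m^{-C/\ell(\delta)}.\qquad∎$$

### S7 Proof of Theorem 5

Let $G_j(y)=\mathbb E[K_jU(y)]$, and let $\hat G_j$ be its empirical version. Both vanish at $y_0$. By Pinelis's inequality, $y\mapsto\|\hat G_j(y)-G_j(y)\|$ has sub-Gaussian increments at scale $C\,d(y,y')/\sqrt n$. The covering numbers of $\Omega$ at radius $r$ are $O(r^{-q})$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) and a union bound give
$$\max_j\|\hat G_j-G_j\|_\infty\le C_\alpha m^{-1/2}$$
with probability at least $1-\alpha/2$. Thresholding $\|\hat G_j\|_\infty$ proves (a).

For (b), draw $v$ uniformly from $\mathbb S^{q-1}$. Let $y_1,\dots,y_{q-1}$ be the exponentials of a basis of $v^\perp$ consisting of short vectors. Let $r_v$ be the isometry fixing $y_0$ that is induced by reflection in $v^\perp$. The observed distances determine the pair $\{Y,r_vY\}$, so $\hat G_j+\hat G_j\circ r_v$ is observable.

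It suffices to find $\eta>0$, depending only on $q$ and $\beta=\alpha/(2s_0)$, such that for every nonzero continuous $G:\Omega\to\mathcal H$ the closed set
$$A=\{v:\|G+G\circ r_v\|_\infty\le\eta\|G\|_\infty\}$$
has measure below $\beta$. Thresholding $\|\hat G_j+\hat G_j\circ r_v\|_\infty$ then proves (b).

Suppose $\sigma(A)\ge\beta$. The map $(v_1,\dots,v_{2q})\mapsto r_{v_1}\cdots r_{v_{2q}}$ is an analytic surjection from a connected manifold onto $SO(q)$. By Sard's theorem it has a regular point, so it is a submersion almost everywhere. The image of $\sigma^{2q}$ is thus absolutely continuous. Consequently the image of $A^{2q}$ has Haar measure at least some $b=b(q,\beta)>0$.

In a compact connected group, nonempty compact sets satisfy $|EF|\ge\min(1,|E|+|F|)$ (Kemperman, 1964). So every rotation is a product of $2q\lceil1/b\rceil$ reflections from $A$. Every reflection is then a product of $l=2q\lceil1/b\rceil+1$ of them.

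Choose a reflection $g$ fixing a point where $\|G\|$ is maximal. Since $l$ is odd, telescoping gives
$$2\|G\|_\infty=\|G+G\circ g\|_\infty\le l\eta\|G\|_\infty.$$
This is false for $\eta=1/l$. ∎

### S8 Proof of Proposition 6

Use the construction in S5 with $d(y^*,y_0)=1/10$ and $z_0=-y^*$. Write $F=F_{\mu_L}$, where $L=\lceil C_\epsilon\log m\rceil$.

The Hessian of $d^2(\cdot,z)$ at $y$ has norm at most $C/d(y,-z)$, which is integrable because $q\ge2$. Split the integral at distance $1/L$. This shows that $F_\lambda$ is $C^2$ with Hessian of norm at most $CL$ whenever $\|\lambda\|\le1$ and $\lambda$ has density bounded by $CL^q$.

As in (5), for fixed $x'$,
$$L\,F\big(-\exp_{z_0}(x'/L)\big)\longrightarrow-2\pi\int|x-x'|\,\psi(x)\,dx.$$
The right side is nonzero at $x'=0$. It tends to zero as $x'\to\infty$ along a ray, because the moments of $\psi$ of orders zero and one vanish. By the mean value theorem, some point $a_1$ within $C/L$ of $y^*$ has $|\nabla F(a_1)|\ge c_1>0$.

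Let $\iota$ be the geodesic symmetry about $y_0$, and put $a_{-1}=\iota a_1$. Let $\bar\mu=|\mu_L|+(1-\|\mu_L\|)\varsigma$, and let $\beta=b/L$ for a small fixed $b>0$. Under $P_j$, give $Y$ the conditional law
$$(1-2\beta)\mathrm D_{a_{x_1}}+\beta(\bar\mu+\iota_*\bar\mu+x_j\mu_L).$$
This law is affine in the binary variables $x_1,x_j$, so the model is additive with active set $\{1,j\}$.

Each conditional Fréchet function is $(1-2\beta)d^2(\cdot,a_{x_1})$ plus a function with values and gradient $O(\beta)$ and Hessian $O(b)$. For small $b$, its Hessian lies between $I$ and $3I$ on the ball of radius $1/2$ about $a_{x_1}$. Outside that ball it exceeds its value at the center by at least $1/5$. This proves assertion 1 and shows that $d(m_\oplus(x),a_{x_1})\le C\beta$.

The marginal Fréchet function is strictly convex on the ball of radius $1/3$ about $y_0$, and outside that ball it exceeds its value at $y_0$. It is invariant under $\iota$, so its unique minimizer is $y_0$.

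For $x_1=1$, let $F_\pm$ be the conditional Fréchet functions at $x_j=\pm1$, with minimizers $m_\pm$. For small $b$ we have $|\nabla F(m_-)|\ge c_1-CL\beta\ge c_1/2$. Therefore
$$3\,d(m_+,m_-)\ge|\nabla F_+(m_-)|=2\beta|\nabla F(m_-)|\ge c_1b/L,$$
which proves assertion 2.

Finally, apply the likelihood-ratio calculation of Lemma S1 with $(X_1,T(Y))$ in place of $T(Y)$ and with the $p-1$ candidates $X_2,\dots,X_p$. The perturbation of this statistic has norm $\beta\|T_*\mu_L\|$, so the argument in S5 gives assertion 3. ∎

## References

Bishop, R. L. (1977). Decomposition of cut loci. *Proc. Amer. Math. Soc.* 65.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7.

Cholaquidis, A. (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

Cuesta-Albertos, J. A., Fraiman, R. and Ransford, T. (2007). A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20.

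Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Dubey, P., Chen, Y. and Müller, H.-G. (2024). Metric statistics: exploration and inference for random objects with distance profiles. *Ann. Statist.* 52.

Kemperman, J. H. B. (1964). On products of sets in a locally compact group. *Fund. Math.* 56.

Kobayashi, S. and Nomizu, K. (1963). *Foundations of Differential Geometry*, Vol. I. Interscience.

Koch, H., Rüland, A. and Salo, M. (2021). On instability mechanisms for inverse problems. arXiv:2012.01855.

Le, H. and Barden, D. (2014). On the measure of the cut locus of a Fréchet mean. *Bull. London Math. Soc.* 46.

Liu, X., Zhou, Y. and Xu, W. (2026). Testing the conditional significance of high-dimensional predictors for random objects. arXiv:2612.47555.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

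Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* 24.

Sakai, T. (1996). *Riemannian Geometry*. American Mathematical Society.

Siciak, J. (1962). On some extremal functions and their applications in the theory of analytic functions of several complex variables. *Trans. Amer. Math. Soc.* 105.

Song, Z. and Zhang, Z. (2026). Causal inference in metric spaces via distance profiles. arXiv:2610.33491.

Tucker, D. C., Wu, Y. and Müller, H.-G. (2023). Variable selection for global Fréchet regression. *J. Amer. Statist. Assoc.* 118.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, H., Bhattacharjee, S., Xue, L. and Li, B. (2025). Variable selection for additive global Fréchet regression. arXiv:2509.13685.
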